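# Optimal Course Sequence Recommendation Is PSPACE-Complete with Three Courses per Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Because students can fail courses, a plan of study must adapt to their results. Xu, Xing and van der Schaar compute an optimal adaptive plan by a dynamic program that can take exponential time. This paper shows that no exact polynomial-time replacement exists unless P = PSPACE. For every fixed limit of three or more courses per quarter and every fixed rational failure probability in (0,1), optimizing the expected graduation time or the on-time graduation probability is PSPACE-complete. This holds when all courses are mandatory and always offered and the prerequisite graph has two levels. On such curricula the failure-free problem is polynomial, and with two courses per quarter a greedy rule is optimal. The proof also gives PSPACE-completeness of minimizing expected makespan for preemptive, identically distributed exponential jobs with precedence constraints on three machines. The lower bounds concern exact or exponentially accurate optimization.

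## I. Introduction

A student who fails a prerequisite must repeat it and postpone everything that depends on it. Good advice should therefore anticipate failures. Xu, Xing and van der Schaar [1] formalize this task and solve it by a forward search over course states followed by backward induction. They note that there can be exponentially many states. They also suggest planning with zero failure probabilities when data are scarce. With mandatory, always available courses and a fixed course load, that failure-free problem is now known to be polynomial [2], [3]. It is natural to hope for an equally fast algorithm that accounts for failures. Ruling one out poses three challenges.

- **Small Load.** A student takes only a few courses at once, so no hardness can be inherited from the deterministic problem.
- **Uniform Difficulty.** Every attempt fails with the same probability. A reduction has no reliable courses with which to record a decision or keep time.
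- **No Electives.** Every course must eventually be passed. A choice between alternatives can only be expressed by their order.

In this paper, we overcome these challenges in two steps. The first step studies a game in which a player repeatedly selects a few vertices, chance deletes some of them, and the player pays for the last surviving pair. Suitable charges force optimal play to evaluate a quantified Boolean formula. The second step realizes the charges as delays in graduation.

Our contributions concern curricula with mandatory, always available courses and a common failure probability.

- We prove that optimal planning is PSPACE-complete for every fixed load $C\ge3$ and rational failure probability $0<\epsilon<1$. This includes the value $\epsilon=0.1$ used in [1]. For expected graduation time, even finding an optimal first-quarter recommendation is PSPACE-hard.
- We show that the threshold is sharp on two-level curricula. Hardness holds there for $C\ge3$, whereas a greedy policy is optimal for $C\le2$.
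- We obtain the same completeness result for preemptive scheduling of identically distributed exponential jobs on any fixed number $C\ge3$ of machines.

Section II reviews related work. Section III gives the model and the main theorem. Section IV analyzes the game, Section V converts it into a curriculum, and Section VI concludes.

## II. Related Work

Without failures, our problem is makespan scheduling of unit jobs with precedence constraints on $C$ machines. It is NP-hard when $C$ is part of the input [4]. Polynomial algorithms have long been known for $C=2$ [5] and for fixed $C$ and bounded height [6]. Recent preprints remove the height restriction, first for $C=3$ [2] and then for every fixed $C$ [3].

Chandy and Reynolds [7] proved that highest-level-first is optimal for identically distributed exponential jobs forming an in-tree on two machines. With more machines it is asymptotically optimal on in-trees [8]. We know of no earlier hardness result for identically distributed exponential or geometric jobs with ordinary precedence constraints on a fixed number of identical machines.

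The closest lower bounds use richer models. Papadimitriou introduced games against nature [9] and proved PSPACE-hardness of a stochastic scheduling problem with optional jobs and alternative prerequisites [10, Thm. 19.7]; see the discussion in [11]. We share his use of chance as an opponent, but have neither feature available. Malewicz [12] proved NP-hardness for two unreliable workers, with success probabilities that depend on the worker and the task. Hagstrom [13] proved #P-hardness of evaluating project networks whose duration distributions are part of the input. Moseley et al. [11] and Hwang [14] proved #P-hardness for total completion time with job-dependent two-point distributions. As in our setting, their deterministic problem is easy. In contrast to these models, our only input is a graph and, where relevant, a deadline.

Two ingredients of our proof are familiar. Widely separated weights are often used to force an order of play, for example in [15]. The pairing argument in Lemma 3 is an instance of the bivariate characterization of the likelihood ratio order [16].

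## III. Course Sequence Recommendation: Model and Main Result

### A. Problem Formulation

A curriculum is a directed acyclic graph on $N$ courses, all mandatory and offered in every quarter. In each quarter the student places at most $C$ distinct unpassed courses, whose prerequisites have all been passed, in $C$ *slots*. A random set of slots succeeds, independently across quarters, and the courses in those slots are passed. We consider two laws.

- **Independent law.** Each slot fails independently with probability $\epsilon$. This is the model of [1] with a constant failure probability.
- **Single law.** Exactly one uniformly random slot succeeds.

A policy may use all previous outcomes. Let $\tau$ be the graduation quarter. The cost to be minimized is one of the following:

- (O1) $\mathbb E\tau$ under the independent law;
- (O2) $\Pr(\tau>T)$ under the independent law, with the deadline $T$ given in unary;
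- (O3) $\mathbb E\tau$ under the single law.

Objective (O3) is preemptive scheduling of independent rate-one exponential jobs on $C$ machines. Indeed, give each machine a rate-one Poisson clock whose ring completes its current job. Each ring is a quarter, and the expected makespan is $\mathbb E\tau/C$.

A curriculum has *two levels* if every course is either *basic*, with dependents but no prerequisites, or *advanced*, with no dependents.

**Theorem 1.** *Fix an integer $C\ge3$ and a rational $\epsilon\in(0,1)$.*

1. *For each of (O1)–(O3), deciding whether the optimal cost is at most a given rational number is PSPACE-complete.*
2. *For each of (O1)–(O3), computing the optimal cost within additive error $2^{-\sqrt N}$ is PSPACE-hard.*
3. *For (O1), finding an optimal set of first-quarter courses is PSPACE-hard.*

*All hardness statements hold for two-level curricula.*

Throughout, constants may depend on $C$ and $\epsilon$. Put $\eta=\min(\epsilon,1-\epsilon)^C$ for the independent law and $\eta=1/C$ for the single law. Every possible pattern of slot outcomes has probability at least $\eta$.

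### B. Structure of Two-Level Curricula

A policy is *basic-first* if it always attempts as many basic courses as possible and fills the other slots, as far as possible, with available advanced courses.

**Lemma 1.** *On a two-level curriculum, from every state, some basic-first policy is optimal.*

*Proof.* Having passed an additional course never increases the optimal remaining cost, since the student can simulate attempts at it (compare [1, Prop. 2]). Hence filling an empty slot never hurts.

Suppose an advanced course $v$ is attempted and an unpassed basic course $u$ is not. Put $u$ in the slot of $v$, and fix the outcomes of the other slots. If this slot fails, nothing changes. If it succeeds, the remaining curriculum contains the isolated course $v$ in place of $u$. Up to renaming, this only erases edges. The exchange therefore never hurts. ∎

Available advanced courses are interchangeable, so only the choice among basic courses matters.

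**Proposition 1.** *On two-level curricula with $C\le2$, the basic-first policy that prefers courses with more dependents is optimal for (O1)–(O3).*

*Proof.* For $C=1$, all policies that keep the slot filled have the same cost. For $C=2$, a basic-first policy attempts no advanced course until at most one basic course remains. The joint law of that time and the number of remaining basic courses does not depend on the policy.

If one basic course remains, the remaining graph is a star together with isolated courses. Its cost is nondecreasing in the number of dependents of that course. By imitation of policies, replacing a member of the set of unpassed basic courses by one with fewer dependents cannot increase the cost. The exchange in Lemma 1 now shows that preferring more dependents never hurts. ∎

With two slots, the cost is governed by the last basic course, and sorting suffices. With three it can depend on the last *pair*.

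## IV. The Last-Pair Game

From now on, $C\ge3$.

### A. Game Formulation

We reduce from the truth of prenex quantified Boolean formulas with a 3-CNF matrix, which is PSPACE-complete [17].

**Gadgets.** A gadget is a set of vertices divided into *parts*. Each part contains one *core*, and its other vertices are *pads*. Parts have size $L$ in a *wide* gadget and size one in a *narrow* gadget. We list disjoint gadgets for the variables, in quantifier order, and then for the clauses.

- An existential variable $x$ has a wide gadget with two parts, whose cores are labeled $x$ and $\neg x$.
- A universal variable $x$ has a narrow gadget with cores $x$ and $\neg x$. It is immediately followed by a *delay gadget*, which is wide and has two parts with unlabeled cores.
- A clause has a wide gadget with three parts, whose cores are labeled by its literals.

Let $n$ be the number of gadgets. By repeating clauses, we assume that $n$ is sufficiently large. Set
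$$R=n^2,\qquad L=C(R+2).$$
The vertex set $V$ has size $m$, where $n\le m=O(n^3)$.

**Classes.** A pair of vertices has

- class $j\le n$ if its members lie in different parts of gadget $j$;
- class $n+1$ if it is any other pair of pads;
- class $n+2$ if it consists of cores of different gadgets with complementary labels.

A pair of class $n+2$ is a *conflict*. All other pairs have no class.

**Moves.** A position consists of a set $S$, initially $V$, and a clock $t\in\{0,\dots,t_0\}$, initially zero, where $t_0=m^4$. While $|S|\ge3$, a move proceeds as follows.

1. The clock advances by the random number of quarters needed for one of the first $\min(C,|S|)$ slots to succeed. It is capped at $t_0$.
2. The player selects a set $A\subseteq S$ of size $\min(C,|S|)$ for these slots.
3. Slot outcomes are drawn, conditioned on at least one of these slots succeeding. The vertices in successful slots are deleted.

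The probability of a deleted set depends only on its size and on $|A|$. Each selected vertex is deleted with probability at least $1/C$, and is the only one deleted with probability at least $\eta$.

If the game ends with a pair of class $j$, the player pays $w_j(t)>0$. Otherwise the player pays nothing. Let $\underline w_j$ and $\overline w_j$ be the minimum and maximum of $w_j$ on $\{0,\dots,t_0\}$. In this section we assume that the charges are rational, computable in polynomial time, and satisfy
$$\overline w_{j+1}<\eta^m\underline w_j\qquad(1\le j\le n+1).\tag{1}$$

In *game $j$*, only classes $1,\dots,j$ are charged. Its optimal expected charge from $S$ is $\Phi_j(S)$. We suppress the clock in this notation. Its evolution does not depend on the selection, and all comparisons below hold at each clock value.

For $i>j$ we have $0\le\Phi_i-\Phi_j\le\overline w_{j+1}$. Together with (1), this gives the following principle.

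**Exchange principle.** If changing a selection lowers the expected value of $\Phi_j$ after the move by at least $\eta^m\underline w_j$, then the original selection is not optimal in any game $i\ge j$.

### B. Structure of Optimal Selections

Parts and gadgets now refer to their remaining vertices. A gadget is *live* if at least two of its parts are nonempty, and *dead* otherwise. A part or gadget is *intact* if it has lost no vertex.

**Lemma 2.** *Let $u\in S$ and $v\notin S$. Suppose that in game $j$ the charge of $\{v,z\}$ is at most that of $\{u,z\}$ for all $z\in S-u$. Then $\Phi_j(S-u+v)\le\Phi_j(S)$. If some such $\{u,z\}$ has class $j$ while $\{v,z\}$ is uncharged, the difference is at least $\eta^{|S|-2}\underline w_j$.*

*Proof.* Imitate an optimal strategy for $S$, with $v$ in place of $u$. The charge never increases. Every selection has at least three vertices, so it contains one outside $\{u,z\}$. That vertex alone is deleted with probability at least $\eta$. Thus $\{u,z\}$ is the last pair with probability at least $\eta^{|S|-2}$. ∎

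The next lemma shows that the player prefers unbalanced parts. This is what makes a decision persist despite failures.

**Lemma 3.** *Fix two parts $P,Q$ of gadget $j\le n$, and fix the vertices outside them. Let $f(a,b)$ be the value of game $j$ when these parts have sizes $a,b$, where sizes above the initial ones are allowed. If $1\le a\le b$ and there are $s$ vertices in total, then*
$$f(a,b)-f(a-1,b+1)\ge\eta^{s-2}\underline w_j.$$

*Proof.* Game $j$ does not distinguish cores from pads, so $f$ is well defined and symmetric. We use induction on $s$. For $s=2$, the two values are $w_j(t)$ and zero.

Let $s\ge3$, and let $A$ be an optimal selection for sizes $(a,b)$. Write $r_X$ for the number of unselected vertices in a set $X$. Partition $P\cup Q$ into $X,Y,Z$ as follows.

- If $r_P\le r_Q$, let $Z$ consist of one vertex of $P$, and put $X=P\setminus Z$ and $Y=Q$.
- If $r_P>r_Q$, let $X$ consist of any $a-1$ vertices of $Q$, and put $Z=Q\setminus X$ and $Y=P$.

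In both cases the original parts are $X\cup Z$ and $Y$, and
$$|X|=a-1<|Y|,\qquad r_X\le r_Y,\qquad Z\ne\emptyset.$$
Use the same selection in the position with parts $X$ and $Y\cup Z$, whose sizes are $a-1$ and $b+1$. Let $x,y,z$ count the survivors in $X,Y,Z$ after the move. It suffices to bound from below the expectation of
$$\Delta(x,y)=f'(x+z,y)-f'(x,y+z),$$
where $f'$ is defined from the surviving outside vertices. By symmetry, $\Delta(y,x)=-\Delta(x,y)$. By induction, at a fixed total $f'$ increases with its smaller argument. Hence $\Delta(x,y)\ge0$ for $x\le y$.

Condition on the deletions outside $X\cup Y$ and on $x+y$. The probability of $(x,y)$ is then proportional to $\alpha(x)\beta(y)$, where
$$\alpha(i)=\binom{|X|-r_X}{i-r_X},\qquad \beta(i)=\binom{|Y|-r_Y}{i-r_Y}.$$
We claim that $\alpha(x)\beta(y)\ge\alpha(y)\beta(x)$ for $x<y$. If the right side is nonzero, then $r_Y\le x<y\le|X|$. In that case the claim follows by multiplying, over $x\le i<y$, the inequalities
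$$\frac{\alpha(i+1)}{\alpha(i)}=\frac{|X|-i}{i+1-r_X}\le\frac{|Y|-i}{i+1-r_Y}=\frac{\beta(i+1)}{\beta(i)}.$$
Pairing $(x,y)$ with $(y,x)$ shows that every conditional expectation of $\Delta$ is nonnegative. In particular, the outcomes with two or more deletions contribute a nonnegative amount in total.

When a single vertex $g$ is deleted, we always have $x\le y$, so $\Delta\ge0$. Moreover, $x<y$ and $z\ge1$, except when $Z=\{g\}$ or when $g\in Y$ and $|Y|=|X|+1$. Some $g\in A$ avoids both exceptions. If $A$ meets $X$, take $g\in X$. Otherwise $r_Y\ge r_X=|X|$, so each exception applies to at most one selected vertex, whereas $|A|\ge3$.

Deleting this vertex alone has probability at least $\eta$. By induction it gives $\Delta\ge\eta^{s-3}\underline w_j$, which completes the step. ∎

**Lemma 4.** *In games $n+1$ and $n+2$, every optimal selection $A$ obeys the following rules.*

- **(R1)** *If a vertex of a live gadget $j$ is unselected, then $A$ lies in live gadgets of index at most $j$.*
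- **(R2)** *Let $P,Q$ be distinct parts of one gadget, with $|Q|\ge2C$. If $|P|<|Q|$ and $A$ meets $Q$, then $P\subseteq A$. If $|P|=|Q|$ and the law is independent, then $A$ does not meet both.*
- **(R3)** *A core is not selected if its part has at least $C$ pads. No core is selected if all gadgets are dead and at least $C$ pads remain.*

*Proof.* Each violation permits an improvement to which the exchange principle applies.

(R1) Let $u$ be the unselected vertex, and suppose $v\in A$ is in no live gadget of index at most $j$. Then $v$ belongs to no remaining pair charged in game $j$, while $u$ belongs to a pair of class $j$ in $S-v$. Select $u$ instead of $v$. By Lemma 2, no slot outcome becomes worse for $\Phi_j$. If only this slot succeeds, the gain is at least $\eta^{|S|-3}\underline w_j$.

(R2) Let the gadget be $j$, and put $a=|P|$ and $b=|Q|$. Given a violation, move as many slots as possible from $Q$ to unselected vertices of $P$. Either no slot stays in $Q$, or $a<C\le b-C$. Consequently, for every slot outcome, the size of $P$ after the modified move is at most the sizes of both parts after the original move. Their total is unchanged, so by Lemma 3 no outcome becomes worse.

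If $a<b$, consider success of one moved slot only. If $a=b$, consider success of exactly one moved slot and one original slot of $P$. The outcome in question has probability at least $\eta$, and the smaller size strictly decreases. By Lemma 3, the expected gain is at least $\eta^m\underline w_j$.

(R3) If the core $v$ is selected, one of the specified pads, $u$, is not. Let $z$ be another of these pads. In game $n+1$, replacing $u$ by $v$ increases no charge. The pair $\{u,z\}$ has class $n+1$, while $\{v,z\}$ is uncharged. Argue as for (R1). ∎

**Lemma 5.** *The baseline $B=\Phi_{n+1}(V)$ is computable in polynomial time.*

*Proof.* Restrict backward induction to selections obeying (R1). If at least $C$ gadgets are live, the first $C$ of them contain an unselected vertex, so the selection lies within them. Hence all gadgets after the $C$-th live one are intact.

Up to an isomorphism of game $n+1$, a reachable position is therefore determined by:

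- the indices of the first $C$ live gadgets, or of all of them if there are fewer;
- the numbers of cores and pads in each of their parts;
- the total numbers of cores and pads in dead gadgets;
- the clock.

There are polynomially many such descriptions and selections. The recursion has depth at most $m$, so its values have a common denominator of polynomial length. ∎

### C. Value of the Game

Call a play *regular* if no vertex is selected in more than $R$ moves. Under any strategy, a play is irregular with probability at most
$$\delta=m(1-1/C)^R.$$

**Lemma 6.** *A regular play obeying (R1)–(R3) has the following properties.*

1. *Up to and including its death, a wide gadget has a part of size at least $2C$, and a part that becomes strictly largest remains so. The gadget dies with exactly one nonempty part, which still contains its core.*
2. *No vertex of a gadget other than a delay gadget is selected until all earlier gadgets are dead. The first selection meeting a narrow gadget contains both its vertices.*
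3. *The game continues until all gadgets are dead. No core of a dead gadget is selected until all gadgets are dead and fewer than $C$ pads remain.*

*Proof.* (1) Consider a move that lowers the largest part size $b\ge2C$ of a live gadget. It deletes from every part of size $b$. There is only one such part, by (R2) or because the single law deletes only one vertex. By (R2), all vertices of the other parts are selected, so there are fewer than $C$ of them. Thus the largest part is the same in all such moves.

If there were $R+1$ such moves, a vertex of another part present in the last of them would have been selected in all of them. Hence there are at most $R$, and $b$ never falls below $L-CR=2C$. A strictly largest part loses vertices only when the others have fewer than $C$ in total, so it stays strictly largest. The surviving part has always had at least $C$ pads, and (R3) has protected its core.

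(2) A live wide gadget has an unselected vertex, so (R1) excludes all later gadgets from the selection. While a narrow gadget is live, every selection meeting its delay gadget contains both narrow vertices, again by (R1). Killing the delay gadget takes at least $L/C>R$ such selections. Therefore the narrow gadget dies first, which proves the first assertion.

When a narrow gadget is first selected, it is thus the first live gadget. If one of its vertices were unselected, (R1) would confine the selection to the other one, which is impossible.

(3) The last gadget is a clause gadget and, by (2), dies last. While live, it has more than $C$ vertices. So the game continues, and (R1) excludes dead gadgets from the selection. Afterwards (R3) applies. ∎

The surviving cores therefore record an assignment, made in quantifier order, and one literal from each clause. Put $\gamma=\eta^{2n+C}/2$.

**Proposition 2.** *If the formula is true, then $\Phi_{n+2}(V)\le B+\delta\overline w_{n+2}$. If it is false, then $\Phi_{n+2}(V)\ge B+\gamma\underline w_{n+2}$.*

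*Proof.* When a variable gadget dies, declare the literal on its remaining core to be true. If both cores of a narrow gadget disappear together, set the variable to true.

*True formula.* We construct an optimal strategy for game $n+1$ that rarely ends in a conflict. Once all gadgets before an existential or clause gadget are dead, designate one of its parts. For a variable, follow a winning existential strategy. For a clause, choose a true literal. If the history does not permit this, choose arbitrarily.

We can play optimally in game $n+1$ while avoiding the designated part whenever both it and another part of its gadget are intact. Under the independent law, an optimal selection meets at most one intact part of the gadget, by (R2). Under the single law, it uses only pads in intact parts, by (R3). These slots can be gathered in one intact part, since each possible successor position is unchanged up to isomorphism. Finally, intact parts of a gadget are interchangeable in game $n+1$, so we can choose one that is not designated.

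In a regular play, the gadget is intact at designation. The designated part stays intact until no other part is, and is then strictly largest. By Lemma 6 it is the survivor. All labeled cores that outlive their gadgets therefore carry true literals, and no two form a conflict. The strategy pays $B$ in expectation for the first $n+1$ classes, and ends in a conflict with probability at most $\delta$.

*False formula.* Take an optimal strategy for game $n+2$. It obeys (R1)–(R3) and pays at least $B$ in expectation for the first $n+1$ classes.

In each move that meets some narrow gadget for the first time, mark one selected vertex. Whenever possible, mark the core whose deletion follows a winning universal strategy against the earlier variable values. With probability at least $\eta^n$, exactly the marked vertex is deleted in all these moves. With probability at least $\eta^n-\delta\ge\eta^n/2$, this happens and the play is regular.

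In that event, Lemma 6 shows that each variable gadget leaves exactly one core and that the assignment falsifies a clause. The surviving core of that clause conflicts with a surviving variable core. Both are still present at the first moment when all gadgets are dead and fewer than $C$ pads remain.

Thus a conflict is present at this stopping time with probability at least $\eta^n/2$. At most $n+C$ vertices remain then. Conditional on any such history, the argument of Lemma 2 makes the conflict the last pair with probability at least $\eta^{n+C}$. The game therefore ends in a conflict with probability at least $\gamma$. ∎

## V. From the Game to a Curriculum

### A. Curriculum Construction

The basic courses are the vertices of $V$. Set
$$k_j=jCm^2,\qquad K=(n+3)Cm^2,\qquad d=mK,\qquad M=m^8.$$
For a pair $e$, put $k(e)=k_j$ if it has class $j$, and $k(e)=K$ if it has no class. Create advanced courses as follows.

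- For each pair $e$, create $k(e)$ courses with prerequisite set $V\setminus e$.
- For each vertex $v$, create $d-\sum_{e\ni v}k(e)$ courses with prerequisite set $V-v$.
- Add courses with prerequisite set $V$ until there are $M$ advanced courses.

The first two steps create $O(m^5)$ courses, so the third is possible. We have $N=M+m$. For (O2), set $T=\lceil M/(C(1-\epsilon))\rceil$.

No advanced course is available while three or more basic courses remain. The number unlocked is $k(e)$ when the pair $e$ remains, $d$ when one basic course remains, and $M$ when none remains.

Let $J_k(t)$ be the optimal cost given that, after quarter $t$, two basic courses and all advanced courses remain, with $k$ of the latter unlocked. Define
$$w_j(t)=J_{k_j}(t)-J_K(t).$$
For (O1) and (O3), this does not depend on $t$.

### B. Charge Determination

A pair is costly when the student keeps failing both its courses and runs out of other work. The next lemma quantifies this effect.

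**Lemma 7.** *There are constants $c,c'>0$ and numbers $\rho_j\ge\eta^K$, with $\rho_{j+1}\le(1-\eta)^{m^2}\rho_j$, such that*
$$c\,m^{-4}\rho_j\le w_j(t)\le c'\rho_j\qquad(1\le j\le n+2,\ 0\le t\le t_0).$$

*Proof.* Run the basic-first policy from the states with $k_j$ and $K$ unlocked courses, using the same slot outcomes. Call these the *slow* and *fast* runs. Fill the slots from the left, with basic courses first. The basic courses evolve identically in both runs.

Let $y$ and $y'$ count the advanced courses passed in the slow and fast runs. Then $y\le y'$ always. Indeed, if the slow run attempts more advanced courses in some quarter, the fast run is attempting all its available ones. It has unlocked at least as many, so the excess is at most $y'-y$. In particular, the slow run never graduates first.

A *stall* occurs when both basic courses are unpassed and fewer than $C-2$ of the $k_j$ unlocked courses remain. Let $\rho_j$ be its probability. The runs agree up to a stall, and agree forever if none occurs.

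Repeated success of slot 3 alone gives $\rho_j\ge\eta^K$. Before a stall, at most $C-2$ advanced courses are passed per quarter. Since $k_{j+1}-k_j=Cm^2$, a stall for $k_{j+1}$ requires a stall for $k_j$ followed by at least $m^2$ failures of slot 1. This proves the bound on $\rho_{j+1}$.

*Upper bound.* For (O2), clearly $w_j(t)\le\rho_j$. For (O1) and (O3), let $h(\ell)$ be the optimal expected time to pass $\ell$ courses without prerequisites. Suppose $\ell$ advanced courses remain at the stall. The fast run needs expected time at least $h(\ell)$. The slow run passes its basic courses in expected time at most $2/\eta$, and then needs at most $h(\ell)$. Hence $w_j(t)\le2\rho_j/\eta$.

*Lower bound.* At a stall, some slot is filled only in the fast run. With probability at least $\eta^3$, this slot alone succeeds in the next quarter, and slot 1 alone succeeds in each of the following two. The runs are then left with $\ell$ and $\ell-1$ unconstrained courses, where $M-K\le\ell\le M$.

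For (O1) and (O3), put $D(\ell)=h(\ell)-h(\ell-1)$. This is positive for $1\le\ell\le C$, since the additional course may finish last. For $\ell>C$, subtracting the one-quarter recurrences for $h(\ell)$ and $h(\ell-1)$ expresses $D(\ell)$ as a convex combination of $D(\ell-1),\dots,D(\ell-C)$. So $D$ is bounded below by a positive constant, and $w_j(t)=\Omega(\rho_j)$.

For (O2), a stall occurs within $t_0$ quarters with probability at least
$$\rho_j-(1-\eta)^{t_0}\ge\rho_j/2,$$
because $K=O(m^3)$. After the three prescribed quarters, $q=T-O(m^4)$ quarters are left. Suppose that exactly $\ell-1-C$ slots succeed in the first $q-1$ of them and all $C$ succeed in the last. Then only the fast run graduates on time.

The number of successes in those $q-1$ quarters is binomial, with variance $\Theta(m^8)$ and mean within $O(m^4)$ of $\ell-1-C$. By the de Moivre–Laplace local limit theorem, the event has probability $\Omega(m^{-4})$. This gives the lower bound. ∎

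For large $m$, Lemma 7 implies (1). The charges are computable in polynomial time by a recursion on the quarter and the numbers of remaining basic and advanced courses. Section IV therefore applies.

### C. Proof of Theorem 1

*Hardness of the value.* By Lemma 1, we may restrict attention to basic-first policies. Let $\theta$ be the first quarter after which at most two basic courses remain. The joint law of $\theta$ and the number remaining does not depend on the policy. If zero or one remains, neither does the subsequent cost.

The cost of a policy is thus $J^*$ plus the expected charge $w_j(\theta)$ of its last pair, taken as zero if there is no pair with a class. Here $J^*$ is the cost obtained by using $J_K(\theta)$ for every pair. It is independent of the policy and is computable in polynomial time by the same recursion on counts.

Up to $\theta$, a selection matters only in a quarter in which some course is passed. The waiting time for such a quarter does not depend on the selection. This phase is therefore the last-pair game, apart from the cap on the clock.

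The cap has no effect for (O1) and (O3). For (O2), all charges lie in $[0,1]$, so it changes the value by at most $\Pr(\theta>t_0)$. That event requires fewer than $m$ successes of slot 1 in $m^4$ quarters. Consequently,
$$\bigl|\mathrm{OPT}-J^*-\Phi_{n+2}(V)\bigr|\le e^{-\Omega(m^4)}.\tag{2}$$

Put $G=\gamma\underline w_{n+2}$. By Lemma 7,
$$G\ge e^{-O(m^3)},\qquad \frac{\delta\overline w_{n+2}}{G}\le O(m^5)\,(1-1/C)^{n^2}\eta^{-2n-C}=o(1).$$
For large $n$, Proposition 2 and (2) give
$$\begin{aligned}\text{true formula}&\ \Longrightarrow\ \mathrm{OPT}\le J^*+B+G/4,\\ \text{false formula}&\ \Longrightarrow\ \mathrm{OPT}\ge J^*+B+3G/4.\end{aligned}$$
By Lemma 5, the threshold $J^*+B+G/2$ is computable in polynomial time. This is a many-one reduction. Since $\sqrt N\ge m^4$, we also have $2^{-\sqrt N}<G/4$, which proves statement 2.

*Membership.* For any prerequisite graph, evaluate the backward induction depth first, without storing its table. The depth is at most $T$ for (O2). For (O1) and (O3), it is at most $N$ after eliminating the transitions in which nothing is passed. All values have polynomial bit length, so polynomial space suffices. This completes statement 1.

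*Hardness of the first recommendation.* Given a quantified formula $\Psi$, put
$$\exists x\,\bigl[(x\wedge\Psi)\vee(\neg x\wedge\neg\Psi)\bigr]$$
in prenex 3-CNF form, with $x$ outermost and auxiliary existential variables innermost. This formula is true, and the only winning value of $x$ is the truth value of $\Psi$. Construct its curriculum for (O1).

An optimal first recommendation is a nonempty set of basic courses. Filling any empty slots preserves optimality and yields an optimal first selection in game $n+2$. By (R1) and (R2), this selection lies in one part of the gadget of $x$. After the first move the other part is strictly largest, so it survives in every regular play.

If that part carried the losing value of $x$, the second half of the proof of Proposition 2 would give an expected charge of at least $B+G$. The first half gives an optimum of at most $B+\delta\overline w_{n+2}<B+G$, a contradiction. The recommendation therefore reveals the truth value of $\Psi$. ∎

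**Remark:** The reward $T-\tau+1$ for on-time graduation, proposed in [1], is also PSPACE-hard to optimize. Lemma 1 applies to it unchanged. For $T=N^2$, the expected reward of every basic-first policy is within $e^{-\Omega(N^2)}$ of $T+1-\mathbb E\tau$. This error is much smaller than $G$.

**Remark:** For $C=3$ and objectives (O1) and (O3), statement 1 holds even if each course has at most two prerequisites. For each pair $e$, create $k(e)$ advanced courses that require exactly $e$. Add courses with one prerequisite until every basic course has $d$ dependents, and let $M$ be the resulting number of advanced courses. A basic-first policy still attempts no advanced course while three or more basic courses remain. A last pair $e$ leaves $M-2d+k(e)$ courses unlocked, and a last single course leaves $M-d$. The expected-time part of Lemma 7 is unchanged by this common shift, except that the lower bound on $\rho_j$ becomes $\eta^M$. Since (2) has no error for these objectives, the reduction goes through.

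## VI. Conclusion

In this paper, we determined the complexity of exact course sequence recommendation with three or more courses per quarter. Any fixed rational failure probability in $(0,1)$ turns a polynomial scheduling problem into a PSPACE-complete one, even on two-level curricula without electives or availability constraints. Unless P = PSPACE, the dynamic program of [1] therefore has no exact polynomial-time replacement. Our gaps are exponentially small and do not exclude good approximation algorithms. With two courses per quarter, a greedy rule solves two-level curricula, and we leave deeper prerequisite graphs open.
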